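# A Phase Transition in Tukey's $g$-and-$h$ Distribution and Optimal Inference on Both Sides of It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood inference for Tukey's $g$-and-$h$ distribution rests on a normal approximation derived at a fixed parameter value. We determine where that approximation holds and what replaces it elsewhere. Let $b_n\sim(2\log n)^{1/2}$ be the upper $1/(n+1)$ normal quantile. When $|g|/b_n$ and $h$ are bounded, the model has exactly two kinds of local limits. The limit is Gaussian unless $|g|/b_n$ tends to a value above $1/2$ and $h=O(e^{-|g|b_n})$. In that case it contains an explicit Poisson process, and the information on the tail parameter $h$ lies in a few extreme observations on the *short* side of the distribution. At $h=0$, the Cramér–Rao bound is then too optimistic by a power of $n$. In both phases the attainable accuracy is given, up to constants, by the Fisher information of a sample censored at its extreme quantiles. We construct an estimator with this accuracy, and confidence intervals of optimal order that are valid for every sample size and parameter value. We also find the detection boundary and the exact local power envelopes for testing $h=0$.

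**Some key words:** Censored information; Limit experiment; Local power; Poisson process; Tukey's $g$-and-$h$ distribution.

**Short title:** Phase transition in Tukey's $g$-and-$h$ distribution

## 1 Introduction

A common way to model skewed and heavy-tailed data is to transform a standard normal variable $Z$. Tukey's $g$-and-$h$ distribution (Hoaglin, 1985) is the law $P_\theta$ of
$$
Y=T_\theta(Z)=\xi+\omega\,\tau_g(Z)\,e^{hZ^2/2},\qquad \tau_g(z)=\int_0^z e^{gy}\,dy, \tag{1}
$$
where $\theta=(\xi,\omega,g,h)\in\Omega=\mathbb R\times(0,\infty)\times\mathbb R\times[0,\infty)$. The boundary $h=0$ is the three-parameter lognormal family, while $h>0$ gives tails of Pareto type.

Xu & Genton (2015) addressed two questions about this family: how to estimate $\theta$ optimally, and how to make valid inference. At a fixed $\theta$, under regularity conditions, they obtained efficiency of a local maximizer of an approximated likelihood, and the chi-square mixtures of Self & Liang (1987) for its tests. They left open the local powers of the tests, and the construction of confidence intervals when it is not known whether $h=0$. They also observed that the boundary approximation converges slowly, and that the score for $h$ becomes more skewed as $|g|$ grows.

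These problems call for a theory that is uniform in $\theta$, and such a theory differs from the pointwise one. Put $N=n+1$ and $b_n=\Phi^{-1}(1-1/N)$. We show that near $h=0$ the normal theory breaks down at $|g|=b_n/2$. This threshold is about $1.55$ for $n=1000$ and $1.86$ for $n=10{,}000$, whereas values of $g$ near $2$ are reported for operational losses (Degen et al., 2007). We identify the limit experiments on both sides of the threshold, give one formula for the attainable accuracy, and solve the two open problems in both phases.

The closest earlier work concerns a fixed density with a power-law endpoint. There, nonstandard rates and Poisson limits are classical (Ibragimov & Has'minskii, 1981; Smith, 1985), and the extremes can be asymptotically sufficient (Janssen & Reiss, 1988; Marohn, 1991). Janssen & Marohn (1994) proved, under monotone likelihood ratios, that a limit is Gaussian exactly when the extremes carry no information. That principle guides our Theorem 2. No $g$-and-$h$ distribution has a power-law endpoint, however, and the irregularity arises only in relation to the sample size. The threshold is the analogue of the one for sums of random exponentials (Ben Arous et al., 2005). Battey et al. (2024) study a different boundary anomaly, caused by heavy-tailed scores in mixtures.

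For location families, Gupta et al. (2022) replace the Fisher information by a smoothed version. Compton & Valiant (2025) attain two-point testing bounds up to logarithmic factors, and Wang & Gao (2026) express those bounds through dyadic quantiles for symmetric log-concave laws. Our accuracy bound treats location, scale and both shape parameters jointly, with no logarithmic loss.

Section 2 treats estimation. Section 3 presents the phase transition, the confidence intervals and the tests. Section 4 concludes, and the Appendix contains all proofs.

## 2 Parameter Estimation

### 2.1 Existing approaches

Let $y_1,\dots,y_n$ be a sample from (1), with order statistics $y_{(1)}<\dots<y_{(n)}$. Write $F_\theta$ for the distribution function and $Q_\theta=T_\theta\circ\Phi^{-1}$ for the quantile function.

The estimators of Hoaglin (1985) and Xu et al. (2014) match a preselected set of quantiles. Rayner & MacGillivray (2002) and Xu & Genton (2015) evaluate the likelihood numerically. The likelihood itself has no global maximum: with $g=0$, $\xi=y_1$ and $h>n-1$, it equals $\omega^{-1+(n-1)/h+o(1)}$ as $\omega\to0$.

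### 2.2 The censored information

Fix an arbitrary $A<\infty$ and let
$$
\Theta_n=\{\theta\in\Omega:\ |g|\le Ab_n,\ h\le A\}.
$$
The true value is assumed to lie in $\Theta_n$, but none of our procedures uses $A$.

Around $\theta_0\in\Theta_n$ we use the coordinates
$$
u=\big(T_\theta(z_*)-T_{\theta_0}(z_*),\ \log(\omega/\omega_0),\ g-g_0,\ h-h_0\big)\in\mathcal U=\mathbb R^3\times[-h_0,\infty).
$$
Here $z_*$, specified in Lemma A.1, is a point where $T'_{\theta_0}$ is nearly smallest. The map $u\mapsto\theta(u)$ is a bijection from $\mathcal U$ onto $\Omega$. For $u\in\mathbb R^4$, define
$$
w_u(x)=\frac{1}{Q_{\theta_0}'(x)}\,\frac{d}{dt}Q_{\theta(tu)}(x)\Big|_{t=0}.
$$
The score in direction $u$ at the point $Q_{\theta_0}(x)$ is $-w_u'(x)$. Let $I_s$ be the Fisher information of one observation censored at its $s$ and $1-s$ quantiles. Then
$$
\|u\|_s^2:=Nu^TI_su=N\Big\{\frac{w_u(s)^2}{s}+\int_s^{1-s}w_u'(x)^2\,dx+\frac{w_u(1-s)^2}{s}\Big\}. \tag{2}
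$$

The relevant level is $s=1/N$. We write $\|u\|=\|u\|_{1/N}$, with inner product $\langle\cdot,\cdot\rangle$. Let $\sigma_g^2$ and $\sigma_h^2$ be the last two diagonal entries of $(NI_{1/N})^{-1}$. They do not depend on the choice of $z_*$.

### 2.3 An estimator and its accuracy

Let $0=r_0<r_1<\dots<r_K=N$ list the integers $j^3$ and $N-j^3$ for $0\le j\le\lfloor(N/2)^{1/3}\rfloor-1$. Put $n_k=r_k-r_{k-1}$ and $\pi_k(\theta)=F_\theta(y_{(r_k)})-F_\theta(y_{(r_{k-1})})$, where $y_{(0)}=-\infty$ and $y_{(N)}=\infty$. Define
$$
\Delta_n(\theta)=2\sum_{k=1}^Kn_k\log\frac{n_k}{N\pi_k(\theta)}\ge0,\qquad W_n(\theta)=\Delta_n(\theta)-\inf_{\Omega}\Delta_n .
$$
Let $\hat\theta_n$ be any estimator with $W_n(\hat\theta_n)\le1/n$. This is a grouped form of the maximum spacing method of Cheng & Amin (1983) and Ranneby (1984). Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Theorem 1** (Attainable Accuracy). *Let $\varepsilon>0$. Parts (a) and (b) hold for all large $n$, uniformly in $\theta_0\in\Theta_n$.*

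*(a) For each $c>0$ there is $C$ such that the following holds with probability at least $1-\varepsilon$: $W_n(\theta_0)\le C$, and every $\theta(u)\in\Omega$ with $W_n\{\theta(u)\}\le c$ satisfies*
$$
\|u\|\le C,\qquad n\,d_H^2(P_{\theta(u)},P_{\theta_0})\le C .
$$
*In particular, $\hat g_n-g_0=O_p(\sigma_g)$ and $\hat h_n-h_0=O_p(\sigma_h)$.*

*(b) There is $c>0$ such that $P^n_{\theta(u)}$ and $P^n_{\theta_0}$ are within $\varepsilon$ in total variation whenever $\|u\|\le c$. Hence, for $\psi\in\{g,h\}$, every estimator of $\psi$ errs by at least $c\sigma_\psi/2$ with probability at least $(1-\varepsilon)/2$, at $\theta_0$ or at one such $\theta(u)$.*

*(c) If $|g_0|/b_n\to\gamma$ and $h_0=n^{-\eta+o(1)}$, where $\eta=\infty$ includes $h_0=0$, then*
$$
\sigma_h=n^{-\beta(\gamma,\eta)+o(1)},\qquad \beta(\gamma,\eta)=\max_{0\le x\le1}\Big\{\frac{1-x^2}{2}+\min(2\gamma x,\eta)\Big\}.
$$

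On the lognormal boundary the exponent is
$$
\beta(\gamma,\infty)=\begin{cases}1/2+2\gamma^2,&\gamma\le1/2,\\ 2\gamma,&\gamma\ge1/2.\end{cases} \tag{3}
$$
The uncensored information dominates every $I_s$. For $\gamma>1/2$, applying (c) with $N^{4\gamma^2}$ in place of $N$ therefore shows that the Cramér–Rao standard error of $h$ is at most $n^{-1/2-2\gamma^2+o(1)}$. By (b), it understates the unavoidable error by a factor of at least $n^{(2\gamma-1)^2/2-o(1)}$.

### 2.4 Computational remarks

After sorting, one evaluation of $\Delta_n$ needs fewer than $2n^{1/3}$ scalar inversions of $T_\theta$, for example 156 when $n=10^6$. Formula (2) needs none. The critical values in Section 3.2 depend only on $(n,g,h)$ and can be tabulated by simulation.

## 3 Statistical Inference

### 3.1 The two phases

Consider a sequence $\theta_n\in\Theta_n$. By reflection and passage to a subsequence, we may assume that $g_n\ge0$ and
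$$
g_n/b_n\to\gamma\in[0,A],\qquad h_ne^{g_nb_n}\to\kappa\in[0,\infty].
$$

When $\gamma>1/2$ and $\kappa<\infty$, put $a_n=(\omega_n/g_n)e^{-g_nb_n}$. For $v\in\mathbb R^2$, $\mu\in\mathbb R$ and $t\ge0$, define $\theta_n(v,\mu,t)$ by
$$
\frac\omega g=\frac{\omega_n}{g_n}e^{g_nv_1/\sqrt n},\quad g=g_n\Big(1+\frac{v_2}{\sqrt{2n}}\Big),\quad h=te^{-g_nb_n},\quad \xi-\frac\omega g=\lambda_n+a_n\Big(\mu+\frac{tb_n^2}{2}\Big),
$$
with $\lambda_n$ chosen so that $\theta_n=\theta_n(0,0,h_ne^{g_nb_n})$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

**Theorem 2** (Phase Transition).

*(a) Suppose that $\gamma\le1/2$ or $\kappa=\infty$, and take coordinates around $\theta_n$. There are random vectors $Z_n$ with $(NI_{1/N})^{1/2}Z_n\to N_4(0,\mathrm{Id})$ in distribution such that, for $u=u_n\in\mathcal U$ with $\|u\|$ bounded,*
$$
\log\frac{dP^n_{\theta(u)}}{dP^n_{\theta_n}}=\langle u,Z_n\rangle-\tfrac12\|u\|^2+o_p(1).
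$$
*The same expansion holds for $-[\Delta_n\{\theta(u)\}-\Delta_n(\theta_n)]/2$, uniformly over bounded $\|u\|$. Hence $\hat\theta_n$ is efficient: its coordinate vector is within $o_p(1)$ of the projection of $Z_n$ on $\mathcal U$, in the norm $\|\cdot\|$.*

*(b) Suppose that $\gamma>1/2$ and $\kappa<\infty$. Then the experiments $\{P^n_{\theta_n(v,\mu,t)}\}$ converge weakly, in Le Cam's sense, to the experiment of observing a $N_2(v,\mathrm{Id})$ vector and, independently,*
$$
X_i=\mu+\Gamma_i^{\gamma}+t\log\Gamma_i,\qquad i=1,2,\dots. \tag{4}
$$
*The point $X_i$ is the limit of $(y_{(i)}-\lambda_n)/a_n$.*

In case (b), $t$ is absent from the Gaussian component. The evidence that separates a Pareto right tail from a lognormal one thus comes from the *smallest* observations. A test of $h=0$ in this phase depends heavily on how well (1) describes the short side of the data. Restricting the theorem to $h=0$ gives the same transition for the three-parameter lognormal family.

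### 3.2 Confidence intervals

For $\psi\in\{g,h\}$, let $W_n^\psi(\theta)=\inf\{W_n(\theta'):\psi(\theta')=\psi(\theta)\}$. Fix $0<\alpha'<\alpha<1/2$. Under $P_\theta$, let $c_n(\theta)$ be the $1-\alpha'$ quantile of $W_n(\theta)$, and let $c_n^\psi(\theta)$ be the $1-\alpha+\alpha'$ quantile of $W_n^\psi(\theta)$. Splitting the level as in Berger & Boos (1994), let $\mathcal C_\psi$ be the convex hull of
$$
\{\psi(\theta):\ \theta\in\Omega,\ W_n(\theta)\le c_n(\theta),\ W_n^\psi(\theta)\le c_n^\psi(\theta)\}.
$$

**Theorem 3** (Valid Intervals of Optimal Order).

*(a) The coverage of $\mathcal C_\psi$ is at least $1-\alpha$ for every $n$ and every $\theta_0\in\Omega$.*

*(b) Uniformly over $\Theta_n$, $\mathcal C_\psi\subset\psi(\theta_0)\pm O_p(\sigma_\psi)$. Conversely, for large $n$, any interval with property (a) has length at least $c\sigma_\psi$ with probability at least $1-2\alpha-\varepsilon$, with $c$ as in Theorem 1(b).*

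*(c) In the setting of Theorem 2(a), if $h_n/\sigma_h\to\infty$, the length of $\mathcal C_\psi$ is at most $[2\Phi^{-1}\{1-(\alpha-\alpha')/2\}+o_p(1)]\sigma_\psi$.*

The user need not know whether $h=0$, or which phase applies. By (c), for small $\alpha'$ this protection costs arbitrarily little where the usual normal interval is valid.

### 3.3 Local powers of tests of $h=0$

Let $\Pi_\gamma(t)$ be the power of the level-$\alpha$ Neyman–Pearson test of $0$ against $t$ based on the differences $(X_i-X_1)_{i\ge2}$ in (4).

To imitate this test, let $\hat y_z$ be the sample $\Phi(z)$ quantile, and put
$$
\tilde g=\log\frac{\hat y_1-\hat y_0}{\hat y_0-\hat y_{-1}},\qquad \tilde a=\frac{\hat y_0-\hat y_{-1}}{1-e^{-\tilde g}}\,e^{-\tilde gb_n}.
$$
Take the Neyman–Pearson test based on $(X_i-X_1)_{i\le M}$, with $\tilde g/b_n$ in place of $\gamma$. Let $\varphi_M$ apply it to $\{(y_{(i)}-y_{(1)})/\tilde a\}_{i\le M}$.

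**Theorem 4** (Detection Boundary and Power Envelopes).

*(a) The test that rejects when $0\notin\mathcal C_h$ has level $\alpha$. Its power at $\theta_n\in\Theta_n$ tends to one if $h_n/\sigma_h\to\infty$. If $h_n/\sigma_h\to0$, no level-$\alpha$ test has limiting power above $\alpha$. For $h_n=n^{-\eta+o(1)}$, the first case holds when $\eta$ is below the exponent (3), and the second when $\eta$ is above it.*

*(b) Let $h_n=0$ and $\gamma\le1/2$. Then $\inf_{h=0}W_n$ has null limit $0.5\chi_0^2+0.5\chi_1^2$. Against $\theta(u)$ with $\|u\|$ bounded and $h=t\sigma_h$, the resulting test has limiting power $\Phi\{t-\Phi^{-1}(1-\alpha)\}$. No test of asymptotic level $\alpha$ does better.*

*(c) Let $h_n=0$ and $\gamma>1/2$. No translation-invariant test of asymptotic level $\alpha$ has limiting power above $\Pi_\gamma(t)$ at $\theta_n(0,\mu,t)$. The test $\varphi_M$ has asymptotic level $\alpha$, and its limiting power increases to $\Pi_\gamma(t)$ as $M\to\infty$.*

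## 4 Conclusion

Tukey's $g$-and-$h$ family has a Gaussian phase and a Poisson phase, and the censored information (2) measures the attainable accuracy in both. In the Poisson phase, the power envelope is exact, whereas the estimator and the intervals are shown to be optimal only up to constant factors. Apart from the validity of the intervals and of the associated test, the results are asymptotic, and we have not studied their numerical accuracy.

Theorem 1(a) and (b) use only Conditions 1–4 below. They therefore extend to other quantile-defined families for which those conditions can be checked.

## Appendix: Technical Proofs

Throughout, $n$ is large and $b=b_n$. Put $m=m(x)=\min(x,1-x)$, and call $D=Nm(x)$ the depth of $x$. The symbol $\Lambda(D)$ stands for $\exp\{C(1+|\log D|)^{1/2}\}$, where $C$ may change from line to line, and $\Lambda$ alone means $\Lambda(D)$. Unless stated otherwise, constants depend only on $A$ and on the error probability under discussion.

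Write
$$
q=Q'_{\theta_0},\qquad \bar w_u=(Q_{\theta(u)}-Q_{\theta_0})/q,\qquad e_u=\bar w_u-w_u,\qquad [w]=|w|/m+|w'|.
$$
The proofs rest on four properties, in which $N^{-2}\le s\le1/10$ and $m(x)\ge s/2$.

*Condition 1:* $m|q'|/q+m^2|q''|/q\le\Lambda$ on $(0,1)$.

*Condition 2:* $\|\cdot\|_{1/10}$ is a norm, and $[w_u]+m|w_u''|\le\Lambda D^{-1/2}\|u\|_s$.

*Condition 3:* If $\|u\|_{1/10}\le N^{1/5}$, then $[e_u]\le N^{-1/4}D^{-1/2}\|u\|_s$.

*Condition 4:* If $\sup|F_{\theta(u)}-F_{\theta_0}|\le N^{-1/3}\log N$, then $\|u\|_{1/10}\le N^{1/5}$.

By the Cauchy–Schwarz inequality, $\|u\|_s$ is nonincreasing in $s$, and
$$
|w_u|/m\le D^{-1/2}\|u\|_s\quad\text{on }[s,1-s]. \tag{A.1}
$$
Condition 2 implies
$$
\|u\|_{s/2}\le\Lambda(Ns)\|u\|_s. \tag{A.2}
$$

**Lemma A.1.** *Conditions 1–4 hold uniformly over $\theta_0\in\Theta_n$.*

*Proof.* Drop the subscript $0$ and, by reflection, take $g\ge0$. Let $z=\Phi^{-1}(x)$, so that $m\asymp\phi(z)/(1+|z|)$ and $q=T'(z)/\phi(z)$. Write
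$$
T'=\omega e^{hz^2/2}B=p_1+hp,\qquad B=e^{gz}+hz\tau_g,\qquad p_1=\omega e^{gz+hz^2/2},\qquad p=\omega e^{hz^2/2}z\tau_g\ge0,
$$
and put $E=1+p/T'$. Define $z_N$ by $\Phi(-z_N)=N^{-2}/2$, and let $z_*$ minimize $\max(p_1,hp)$ on $[-z_N,0]$. Let $\delta=(u_2,u_3,u_4)$, and let $\dot T$ be the derivative of $T$ in direction $u$.

*Step 1: Condition 1.* We have $B'=(g+hz)e^{gz}+h\tau_g$ and $B''=(g^2+2h+ghz)e^{gz}$. Moreover, $h|\tau_g|\lesssim(1+g)B$. For $|z|\ge1/(1+g)$ this follows from $hz\tau_g\le B$, and otherwise from $|\tau_g|\le e$ and $B\ge1/e$. Thus $|B^{(i)}|\lesssim(1+g+|z|)^iB$ for $i=1,2$, and
$$
m^i|q^{(i)}|/q\lesssim\{1+g/(1+|z|)\}^i\lesssim(1+|\log D|)^{i/2}. \tag{A.3}
$$
The last step uses $g^2\lesssim\log N\le|\log D|+\log(1/m)\lesssim(1+|\log D|)(1+|z|)^2$. These bounds also show that $q$ and $B$ vary by at most a factor $\Lambda$ on any interval where $m$ varies by a bounded factor.

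*Step 2: the inequality in Condition 2.* Put $\ell=\dot T'/T'$, so that $(qw_u)'=q\ell$. Then $\ell=f(z)/B(z)$, where differentiation of (1) shows that $\partial^4(\partial-g)^4f=0$.

We use the following fact. Let $f$ solve $\partial^4(\partial-G)^4f=0$, with $G\ge0$, on an interval of bounded length. Then $\sup(|f|+|f'|)$ is at most $e^{C(1+G)}$ times the $L^2$ norm of $f$ on any subinterval of length bounded below. To see this, rescale by $1+G$, so that the coefficients lie in a compact set. The $L^2$ norm on an interval of fixed length is then uniformly equivalent to the norm of the initial data, and Gronwall's inequality gives the claim.

Take $x\le1/2$, the other half being alike. Put $x'=\max(x,s)$ and $J=[x',3x'/2]$. Since $\ell=w_u'+w_uq'/q$, (2) and (A.1) bound the mean of $\ell^2$ over $J$ by $\Lambda D^{-1}\|u\|_s^2$. On the $z$ scale, both $J$ and $[x,3x'/2]$ have length of order $1/(1+|z|)$. The fact above, with $G=g/(1+|z|)$, gives
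$$
|\ell|+m\,|d\ell/dx|\le\Lambda D^{-1/2}\|u\|_s\quad\text{on }[x,3x'/2]. \tag{A.4}
$$
Integrating $(qw_u)'=q\ell$ from $x'$ to $x$ and using (A.1) bounds $|w_u(x)|/m$ in the same way. The identity $w_u'=\ell-w_uq'/q$ then bounds $|w_u'|$ and $m|w_u''|$.

*Step 3: letter values.* We have
$$
e^g=\frac{T(1)-T(0)}{T(0)-T(-1)},\qquad \log\{T(z)-T(0)\}=\log\omega+\log\tau_g(z)+\frac{hz^2}2\quad(z=\tfrac12,1).
$$
Also $T'(z)+T'(0)\lesssim(1+g)|T(z)-T(0)|$ for $z\in\{-1,\frac12,1\}$. Solving these identities for $g$, $\log\omega$ and $h$ gives
$$
|\delta|\lesssim(1+g)\sup_{[0.1,\,0.9]}|\bar w_u|, \tag{A.5}
$$
whenever the right side is small. Differentiating them instead, and using (A.1), gives for all $u$
$$
|\delta|\lesssim(1+g)N^{-1/2}\|u\|_{1/10}. \tag{A.6}
$$
Since $w_u=u_1/q$ when $\delta=0$, it follows that $\|\cdot\|_{1/10}$ is a norm.

*Step 4: an integration bound.* Let $|z|\le z_N$, and let $y$ lie between $z_*$ and $z$. The functions $p_1$ and $p$ are quasi-convex, and nondecreasing on $[0,\infty)$. Hence $\max(p_1,hp)$ is quasi-convex, with its minimum over $[-z_N,z_N]$ at $z_*$. Therefore $T'(y)\le2T'(z)$ and $p(y)\le\max\{p(z),p(z_*)\}$.

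Next, $p(z_*)\le2\omega z_*^2$. If $hz_*^2\ge1$ this follows from $hp(z_*)\le p_1(0)=\omega$, and otherwise from $|\tau_g(z_*)|\le|z_*|$. Finally, $\omega\lesssim(1+g)^2\{T'(z)+p(z)\}$, as is seen by separating $z\ge-1/(1+g)$ from $z<-1/(1+g)$. Hence $p(y)\le\Lambda(N)T'(z)E(z)$. Integration now yields, for any function $S$ on $[-z_N,z_N]$,
$$
S(z_*)=0,\quad |S'|\le c_1T'+c_2p\quad\Longrightarrow\quad[S/q]\le\Lambda(N)(c_1+c_2E). \tag{A.7}
$$

*Step 5: Condition 3.* For $|z|\le z_N$, the first two logarithmic derivatives of $p_1$ and $p$ in $(\log\omega,g,h)$ are $O(\log N)$, because $|\partial_g^i\tau_g|\le|z|^i|\tau_g|$. Consequently
$$
\dot T'=u_4\,p+O(|\delta|\,T'\log N). \tag{A.8}
$$
With (A.4) and (A.6), this gives
$$
|\delta|+|u_4|E\le\Lambda(N)D^{-1/2}\|u\|_s. \tag{A.9}
$$
For $|\delta|\le N^{-1/4}$, Taylor's theorem bounds $|T'_{\theta(u)}-T'-\dot T'|$ by $C|\delta|(|\delta|T'+|u_4|p)\log^2N$. The function $T_{\theta(u)}-T-\dot T$ vanishes at $z_*$, so (A.7) gives
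$$
[e_u]\le\Lambda(N)\,|\delta|\,(|\delta|+|u_4|E). \tag{A.10}
$$
If $\|u\|_{1/10}\le N^{1/5}$, then $|\delta|\le\Lambda(N)N^{-3/10}$ by (A.6). Condition 3 follows from (A.9) and (A.10).

*Step 6: Condition 4.* Put $\varepsilon_N=N^{-1/3}\log N$. The hypothesis gives $Q(x-\varepsilon_N)\le Q_{\theta(u)}(x)\le Q(x+\varepsilon_N)$, so $|\bar w_u|\le2\varepsilon_N$ on $[0.1,0.9]$. By (A.5), $|\delta|\le\Lambda(N)\varepsilon_N$. On the same interval $E\le\Lambda(N)$, so (A.10) and (A.8) give $[w_u]\le\Lambda(N)\varepsilon_N$. Hence $\|u\|_{1/10}\le\Lambda(N)N^{1/6}\le N^{1/5}$. ∎

Put $G=F_{\theta(u)}\circ Q_{\theta_0}$. Then $G'$ is the likelihood ratio on the uniform scale.

**Lemma A.2.** *(a) Let $\|u\|_{1/10}\le N^{1/5}$, $s=M/N\le1/10$ and $\rho=\|u\|_s$. Suppose either that $M$ exceeds a suitable constant and $\rho\le M^{1/4}$, or that $M>0$ is fixed and $\rho$ is small enough. Then, for $m(x)\ge3s/4$,*
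$$
[G-\mathrm{id}+w_u]\le R:=\Lambda D^{-1}\rho(1+\rho)+CN^{-1/4}D^{-1/2}\rho .
$$

*(b) Let $\|u\|$ be bounded. If, in one tail, $[w_u]\to0$ uniformly for $D$ in compact subsets of $(0,\infty)$, then so does $[G-\mathrm{id}]$.*

*Proof.* By Conditions 2 and 3, $[\bar w_u]\le\nu:=\Lambda D^{-1/2}\rho$, and $\Lambda\nu$ is uniformly small for $m\ge s/2$. The inverse $\chi$ of $G$ solves $\int_x^{\chi(x)}q=q(x)\bar w_u(x)$. By Condition 1, $q$ varies by a factor $1+O(\Lambda\nu)$ within distance $2m\nu$ of $x$. Hence $\chi(x)$ exists, $\chi(x)-x=\bar w_u+O(m\Lambda\nu^2)$, and
$$
\chi'=\frac{q+(q\bar w_u)'}{q\circ\chi}=\frac{1+\bar w_u'+\bar w_uq'/q}{1+\bar w_uq'/q+O(\Lambda\nu^2)}=1+\bar w_u'+O(\Lambda\nu^2).
$$
Replace $\bar w_u$ by $w_u$ using Condition 3, and invert. Moving the argument of $w_u/m$ and $w_u'$ from $x$ to $\chi(x)$ costs $O(\nu^2)$ by Condition 2. This proves (a). In (b), $[\bar w_u]\to0$ by Condition 3 and (A.2), and the same formulas apply. ∎

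Let $U_i=F_{\theta_0}(y_i)$, $\pi_k^0=\pi_k(\theta_0)$ and $\Psi(y)=y-1-\log y$. Then $\Delta_n=2\sum n_k\Psi(N\pi_k/n_k)$. Call $(r_{k-1}/N,r_k/N]$ a cell. The $j$th cell from the nearer end has $n_k\asymp j^2$, and has depth of order $j^3$ if $j\ge2$.

For $M=j^3$ and $s=M/N\le1/10$, merge the cells in $(0,s]$, and likewise those in $(1-s,1]$. Let $\Delta_n^s$ be the resulting criterion; then $\Delta_n^s\le\Delta_n$ by the log-sum inequality. On the merged partition, let $d_k$ be the difference quotient of $w_u$ over cell $k$, with the convention $w_u(0)=w_u(1)=0$. Put
$$
L_s(u)=\sum_k(N\pi_k^0-n_k)d_k .
$$

**Lemma A.3.** *For each $\varepsilon>0$, the following statements hold with probability at least $1-\varepsilon$, simultaneously for all such $s$ and all $u$. First,*
$$
\Delta_n(\theta_0)\lesssim N^{1/3}\log N,\qquad \Delta_n(\theta_0)-\Delta_n^s(\theta_0)\lesssim M^{1/3}\log(1+M),\qquad |L_s(u)|\lesssim M^{2/9}\|u\|_s .
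$$
*Second, if $M$ exceeds a constant, $\|u\|_{1/10}\le N^{1/5}$ and $\rho=\|u\|_s\le M^{1/4}$, then*
$$
\Delta_n^s\{\theta(u)\}-\Delta_n^s(\theta_0)=\rho^2-2L_s(u)+O\{M^{-1/13}\rho(1+\rho)\}. \tag{A.11}
$$

*Proof.* If $V$ has the $\mathrm{Beta}(r,N-r)$ law, Chernoff's bound for its gamma representation gives $P\{r\Psi(NV/r)>t\}\le2e^{-t}$. By a union bound, with probability at least $1-\varepsilon/2$ we have
$$
n_k\Psi(N\pi_k^0/n_k)\lesssim\log(1+j),\quad |N\pi_k^0-n_k|\lesssim j\log(1+j),\quad |NU_{(r)}-r|\lesssim j^{3/2}\log(1+j)
$$
for all $j$, where $k$ is the $j$th cell from either end and $r\in\{j^3,N-j^3\}$. The first two claims follow by summation.

The Dirichlet covariance formula gives $\operatorname{var}L_s(u)\le\sum n_kd_k^2\le\|u\|_s^2$. Since $L_s$ is linear, $E\sup_u L_s(u)^2/\|u\|_s^2\le4$. Chebyshev's inequality at level $Cj^{2/3}$ is summable in $j$, which gives the third claim.

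For (A.11), note that the random cell endpoints differ from the deterministic ones by at most $m\Lambda D^{-1/2}$. Lemma A.2 and Condition 2 therefore give
$$
\pi_k\{\theta(u)\}/\pi_k^0=1-t_k,\qquad t_k=d_k+O(R),\qquad |d_k|+R\lesssim\nu,\qquad \nu^2\lesssim R,
$$
where $D=M$ for the two merged cells. Cell $k$ contributes
$$
-2N\pi_k^0t_k-2n_k\log(1-t_k)=n_kd_k^2-2(N\pi_k^0-n_k)d_k+O(\Lambda n_k^{1/2}R+n_k\nu R).
$$
Sum the errors over $j\ge M^{1/3}$, using $n_k\asymp j^2$ and $D\asymp j^3$, and add the two merged cells. The total is at most $\{\Lambda(M)M^{-1/4}+\Lambda(N)N^{-1/12}\}\rho(1+\rho)$. Finally, $w_u'$ oscillates by $O(\nu/j)$ on the $j$th cell, so
$$
0\le\rho^2-\sum n_kd_k^2\le\Lambda(M)M^{-2/3}\rho^2. \tag{A.12}
$$
This proves (A.11). ∎

*Proof of Theorem 1.* (a) Work on the event of Lemma A.3. Pinsker's inequality gives $\sum|\pi_k(\theta)-n_k/N|\le\{\Delta_n(\theta)/N\}^{1/2}$, and $n_k/N\lesssim N^{-1/3}$. By monotonicity of distribution functions,
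$$
\Delta_n(\theta)\lesssim N^{1/3}\log N\quad\Longrightarrow\quad\sup|F_\theta-F_{\theta_0}|\le N^{-1/3}\log N. \tag{A.13}
$$

Suppose that $\Delta_n\{\theta(u)\}\le\Delta_n(\theta_0)+c$. Then $\|u\|_{1/10}\le N^{1/5}$ by Condition 4. Fix a large $j_0$, and take the smallest $j\ge j_0$ for which $\rho=\|u\|_{M/N}\le M^{1/4}$, where $M=j^3$. By (A.2), the largest $j$ with $M\le N/10$ has this property, so $j$ exists.

If $j>j_0$, minimality and (A.2) give $\rho\ge M^{1/4}/\Lambda(M)$. Lemma A.3 then yields
$$
\Delta_n\{\theta(u)\}-\Delta_n(\theta_0)\ge\tfrac12\rho^2-CM^{2/9}\rho-CM^{1/3}\log M\ge M^{2/5}>c
$$
when $j_0$ is large enough, a contradiction. Thus $j=j_0$. Now (A.2) gives $\|u\|\le C$, and Lemma A.3 gives $\Delta_n\{\theta(u)\}\ge\Delta_n(\theta_0)-C$. The latter bound shows that $W_n(\theta_0)\le C$.

Whenever Lemma A.2(a) applies with a fixed $M$,
$$
Nd_H^2(P_{\theta(u)},P_{\theta_0})\le N\!\int_s^{1-s}\!(G'-1)^2+N\{2s+G(s)+1-G(1-s)\}\le C_M\rho^2+CM. \tag{A.14}
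$$
Taking $M=j_0^3$ completes (a).

(b) In (A.14), choose first $M$ small and then $c$ small, using (A.2). The total variation distance of the product laws is at most $(nd_H^2)^{1/2}$. The maximum of the $\psi$ coordinate on $\{\|u\|\le c\}$ is $c\sigma_\psi$, and one of $\pm u$ lies in $\mathcal U$. The two-point argument gives the last claim.

(c) We have $\sigma_h^{-1}=\min\{\|u\|:u_4=1\}$. By (A.9), this is at least $\max_{|z|\le b}D^{1/2}E/\Lambda(N)$. For $u=(0,0,0,1)$, (A.7) and (A.8) give $[w_u]\le\Lambda(N)E$. Since $\int_{1/N}^{1-1/N}dx/m\lesssim\log N$, we obtain
$$
\sigma_h^{-1}=N^{o(1)}\max_{|z|\le b}D^{1/2}E .
$$
For $z\ge0$, $E\le1+z^2$. For $z\le0$, $E=N^{o(1)}/(e^{gz}+h)$. Indeed, $(1+g)^{-2}\lesssim z\tau_g\le z^2$ when $z\le-1/(1+g)$, and $E\asymp1$ otherwise. At $z=-xb$ we have $D=N^{1-x^2+o(1)}$ and $e^{gz}=N^{-2\gamma x+o(1)}$, which gives $\beta(\gamma,\eta)$. ∎

*Proof of Theorem 2(a).* *Step 1: the extremes are negligible.* We claim that
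$$
[w_u]\to0\quad\text{uniformly for }\|u\|\le1\text{ and }D\text{ in compact subsets of }(0,\infty). \tag{A.15}
$$
Take any sequence with $\|u\|\le1$, and consider the left tail. By Condition 2 and (A.2), the functions $D\mapsto Nw_u(D/N)$ are locally bounded in $C^2$. Along a subsequence, they converge locally in $C^1$ to a limit $DV(\log D)$, and $h_n\to h_\infty$. By (2) and Hardy's inequality,
$$
\int_0^\infty e^\zeta V(\zeta)^2\,d\zeta<\infty. \tag{A.16}
$$

Put $z=-b+\zeta/b$. Then $D\to e^\zeta$ and $b\dot T(z)/T'(z)\to V(\zeta)$. Along a further subsequence,
$$
T'(z)/T'(-b)\to e^{-h_\infty\zeta}(ce^{\gamma\zeta}+1-c),\qquad c=\lim e^{-gb}/B(-b)\in[0,1].
$$
Here $c=0$ if $\gamma>0$ and $\kappa=\infty$.

By Step 2 of Lemma A.1, $\dot T'(z)/T'(-b)=e^{h(z^2-b^2)/2}f_n(\zeta)$, where the $f_n$ are locally bounded solutions of $\partial^4(\partial-g/b)^4f=0$. A subsequence converges to a solution of the limiting equation. On integrating, we find that $V(\zeta)(ce^{\gamma\zeta}+1-c)$ is a combination of $1$, $e^{\gamma\zeta}$ and $e^{h_\infty\zeta}$ with polynomial coefficients.

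Such a function either vanishes identically or stays away from zero as $\zeta\to\infty$. In the second case $|V|\gtrsim e^{-\gamma\zeta}$ for large $\zeta$, and $|V|\gtrsim1$ if $c=0$. This contradicts (A.16) when $\gamma\le1/2$ or $\kappa=\infty$. Hence $V=0$.

In the right tail, put $z=b-\zeta/b$. Now $T'(z)/T'(b)\to e^{-(h_\infty+\gamma)\zeta}$, and the same argument shows that $V$ itself is such a combination of $1$, $e^{\gamma\zeta}$ and $e^{(h_\infty+\gamma)\zeta}$. Again $V=0$, and (A.15) follows.

*Step 2: the likelihood.* Let $\tilde w_u$ equal $w_u$ on $[1/N,1-1/N]$, be linear on the two remaining intervals, and vanish at $0$ and $1$. Define $Z_n$ by
$$
\langle u,Z_n\rangle=-\sum_i\tilde w_u'(U_i).
$$
This sum has mean zero and variance $(n/N)\|u\|^2$. By (A.15) and Condition 2, $\sup|\tilde w_u'|\to0$, so $Z_n$ has the stated normal limit.

Split $N\int(\sqrt{G'}-1+\tilde w_u'/2)^2$ according to depth.

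- Depths above $M$ contribute at most $\Lambda(M)/M+o(1)$, by Lemma A.2(a).
- Depths in $[1/M,M]$ contribute $o(1)$, by Lemma A.2(b).
- The remaining depths have mass $O\{1/(MN)\}$ under both laws, including any singular part.

Letting $M\to\infty$ shows that the integral tends to zero and that the singular mass is $o(1/N)$. The Taylor expansion in the proof of Theorem 7.2 of van der Vaart (1998) now gives the likelihood expansion.

*Step 3: the criterion.* Fix a large cube $M$ and let $s=M/N$. By (A.15), $\|u\|-\|u\|_s\to0$. By Lemma A.2(b), $\pi_k\{\theta(u)\}/\pi_k^0\to1$ in probability for the finitely many cells of depth at most $M$. Both statements are uniform over bounded $\|u\|$. In view of (A.11), it remains to show that $L_s(u)-\langle u,Z_n\rangle\to0$ in probability as $n\to\infty$ and then $M\to\infty$. By linearity it suffices to treat unit vectors $u$.

Replacing $\tilde w_u'$ by its cell averages $d_k$ changes $\langle u,Z_n\rangle$ by a centred variable of variance at most $\|u\|^2-\sum n_kd_k^2$. This is negligible by (A.12). After summation by parts, the remaining difference is $\sum(d_k-d_{k+1})\Upsilon_k$. Here $\Upsilon_k$ is the centred version of $NU_{(r)}+\#\{i:U_i\le x\}$ at the cell boundary $x=r/N$.

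Differentiating $EU_{(r)}$ under the perturbation $y\mapsto y+t\{\min(x,y)-xy\}$ of the uniform variables gives
$$
\operatorname{cov}\big(U_{(r)},\#\{U_i\le x\}\big)=-x(1-x)+E(x-U_{(r)})_+ .
$$
Hence $\operatorname{var}\Upsilon_k\le NE|U_{(r)}-x|\le D^{1/2}$; compare Duttweiler (1973). Between unmerged cells, $|d_k-d_{k+1}|\le\Lambda j^{-5/2}$. Next to a merged cell, the difference is at most $\Lambda(M)M^{-1/2}$. The $L^2$ norm of the sum is therefore at most $\Lambda(M)M^{-1/4}$, as required.

The claim about $\hat\theta_n$ follows from Theorem 1(a) and the strong convexity of the quadratic limit. ∎

*Proof of Theorem 2(b).* Fix $(v,\mu,t)$. Constants may now depend on it and on $\gamma$. Write $\theta=\theta_n(v,\mu,t)$ and $\theta^v=\theta_n(v,0,0)$, with densities $f_\theta$ and $f_{\theta^v}$. Split the sample at $y_L=\lambda_n+a_nL$, where $L$ is large.

*Below $y_L$.* Substituting $z=-b+\zeta/b$ in (1) shows that
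$$
\{Q_\theta(D/N)-\lambda_n\}/a_n\to\mu+D^\gamma+t\log D\quad\text{locally in }C^1(0,\infty). \tag{A.17}
$$
The intensities of the rescaled observations below $y_L$ therefore converge on the range of this map, and their total masses converge. By Scheffé's lemma and the Poisson approximation of the binomial law, these observations converge in total variation to the process (4) restricted to $(-\infty,L]$.

*Above $y_L$.* Take coordinates around $\theta^v$, and let $u$ represent $\theta$. Then, with $t'\to t$,
$$
\dot T(z)/a_n=\mu+o(1)+\tfrac12t'(b^2-z^2+z^2e^{gz}),\qquad T'(z)\asymp a_nb\,e^{g\zeta/b},
$$
where the $o(1)$ term does not depend on $z$. For $-b\le z\le b+O(1/b)$, the first bound in (A.3) gives
$$
[w_u]\lesssim(1+\zeta)e^{-g\zeta/b}+b^2e^{-gb}.
$$
Moreover, $N\,dx\lesssim e^\zeta d\zeta$ and $Nb^4e^{-2gb}\to0$. Since $\gamma>1/2$, it follows that $\|u\|$ is bounded and
$$
\limsup_n\|u\|_{M/N}^2\lesssim M^{1-2\gamma}(1+\log M)^2 .
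$$
Also $[w_u]\to0$ on compact sets of depths in the right tail. The two parts of Lemma A.2 now give
$$
\lim_{L\to\infty}\limsup_n\ n\int_{y_L}^\infty\big(\sqrt{f_\theta}-\sqrt{f_{\theta^v}}\big)^2=0. \tag{A.18}
$$

We may therefore replace the conditional law of the observations above $y_L$ by their conditional law under $\theta^v$. The cost in total variation vanishes as $n\to\infty$ and then $L\to\infty$.

Under $\theta^v$, $\log(Y-\lambda_n)$ is exactly normal, with mean $\log(\omega/g)$ and standard deviation $g$. In addition, $nP_{\theta^v}(Y\le y_L)\to L^{1/\gamma}$ for every $v$. Given any fixed number of observations below $y_L$, the rest thus form an experiment that converges to $N_2(v,\mathrm{Id})$.

The modified experiment converges to the product of this Gaussian shift and the restricted Poisson process. As $L\to\infty$, the restricted Poisson experiments converge to (4) by martingale convergence. The triangle inequality for Le Cam's distance on finite parameter sets finishes the proof. ∎

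*Proof of Theorem 3.* (a) The true value violates the two constraints with probabilities at most $\alpha'$ and $\alpha-\alpha'$.

(b) We have $W_n\le\Delta_n$, and the law of $\Delta_n(\theta)$ under $P_\theta$ is free of $\theta$. Hence $c_n(\theta)\lesssim N^{1/3}\log N$ on all of $\Omega$. By (A.13), Condition 4 and (A.6), with high probability every accepted $\theta$ lies in the set $\Theta_n$ formed with $A+1$. On that set $c_n(\theta)$ is bounded, by Theorem 1(a). A second application of Theorem 1(a) shows that the accepted values satisfy $\sup\|u\|=O_p(1)$.

For the converse, take the pair of parameters in Theorem 1(b). Under $\theta_0$, a valid interval contains both values of $\psi$ with probability at least $1-2\alpha-\varepsilon$.

(c) The boundary of $\mathcal U$ is at distance $h_n/\sigma_h\to\infty$ from the origin. Theorems 1(a) and 2(a) thus give
$$
W_n^\psi\{\theta(u)\}=(Z_{n,\psi}-u_\psi)^2/\sigma_\psi^2+o_p(1),
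$$
uniformly over bounded $\|u\|$. By Le Cam's third lemma, this converges to $\chi_1^2$ under any such sequence $\theta(u)$. Hence $c_n^\psi\{\theta(u)\}$ converges uniformly to the corresponding $\chi^2_1$ quantile. Combining this with the bound on accepted values in (b) proves the claim. ∎

*Proof of Theorem 4.* (a) The level and the power follow from Theorem 3. There is a null point with $\|u\|=h_n/\sigma_h$, so the negative statement follows from Theorem 1(b).

If $\eta>\beta(\gamma,\infty)$, then $\eta>\beta(\gamma,\eta)$. If $\eta<\beta(\gamma,\infty)$, let $x_0$ attain the maximum that defines $\beta(\gamma,\infty)$. Taking $x=x_0$ when $2\gamma x_0\le\eta$, and $x=\eta/(2\gamma)<1$ otherwise, shows that $\beta(\gamma,\eta)>\eta$. Now apply Theorem 1(c).

(b) By Theorems 1(a) and 2(a), $\inf_{h=0}W_n=(Z_{n,h}/\sigma_h)_+^2+o_p(1)$. Le Cam's third lemma gives the power. This is the envelope for a one-sided test of one coordinate in a Gaussian shift (van der Vaart, 1998, Chapter 15).

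(c) For $t>0$, the intensity of (4) is positive on $\mathbb R$. By (A.18) and Fatou's lemma, it is at finite Hellinger distance from the other intensities. The limit experiment is therefore dominated (Brown, 1971). Consequently, every pointwise limit of power functions is the power function of a test in that experiment (van der Vaart, 1998, Theorem 15.1).

The rejection probabilities of a translation-invariant test are free of $\mu$, so they converge along a subsequence at $0$ and $t$. Write the matching test as $\varphi(X_1,\mathbf d)$, where $\mathbf d=(X_i-X_1)_{i\ge2}$. The test $(2L)^{-1}\int_{-L}^L\varphi(x,\mathbf d)\,dx$ depends only on $\mathbf d$. Its rejection probabilities differ from those of $\varphi$ by at most $E\min(1,|X_1|/L)$, computed at $\mu=0$. Letting $L\to\infty$ gives the bound $\Pi_\gamma(t)$.

For attainment, Step 3 of Lemma A.1 gives $\tilde g-g_n=O_p(b/\sqrt n)$ and $\tilde a/a_n\to1$ in probability. Given the three sample quantiles, $(NU_{(i)})_{i\le M}$ converges in total variation to $(\Gamma_i)_{i\le M}$, in probability. The law of $(X_i-X_1)_{i\le M}$ is continuous in total variation in $\gamma$ and under rescaling. By (A.17), the conditional law of the input to $\varphi_M$ is thus within $o_p(1)$ of the law for which the test was designed, under both hypotheses.

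Hence the size of $\varphi_M$ tends to $\alpha$, and its power tends to the Neyman–Pearson power based on $M$ points. That power increases to $\Pi_\gamma(t)$ by martingale convergence. ∎
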